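# LIMITS OF INFERENCE ON COUNTERFACTUAL DISTRIBUTIONS BUILT FROM SEVERAL POPULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detailed decomposition builds a counterfactual population factor by factor, taking each conditional distribution from one of $J$ observed groups or from a weighted average of them. We study estimation of the resulting outcome distribution when every propensity score is at least $\eta$, the covariate distributions are known, the conditional outcome distribution is unrestricted, and the number of factors is arbitrary. Let $b_j>0$ be the largest weight that a factor may put on group $j$, and let $d=\sum_{i\ne j}b_ib_j/\sum_jb_j$. For a fixed set of admissible weights and small $\eta$, the minimax error in the worst design lies between multiples of $n^{-C\eta^d}$ and $n^{-c\eta^d}$. If any group may supply any factor, then $d=J-1$. For the Shapley decomposition of two groups, the exponent of $n$ has order $\sqrt\eta$, and uniform root-$n$ estimation is impossible for $\eta<(2-\sqrt3)/4\approx0.067$. For fixed $\eta$, the lower bounds need only $O(\log n)$ binary covariates. They hold in correctly specified quantile and distribution regression models with an intercept and one rare dummy regressor.

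**Key Words:** Counterfactual distribution, detailed decomposition, overlap, minimax lower bound, Shapley value

**JEL Classification:** C14, C21

## 1. Introduction

Many empirical questions concern a population assembled from parts of other populations. One may ask what wages would be if schooling were distributed as in 1980, occupation given schooling as in 2000, and union status given both as in 2020. One may also take each of these conditional distributions from an average of the three years, so that no year serves as the base. We call such populations *hybrids*.

Chernozhukov, Fernández-Val, and Melly (2009, CFM hereafter) obtain root-$n$ estimators and simultaneous confidence bands for counterfactual distributions. Their application, which follows DiNardo, Fortin, and Lemieux (1996), involves hybrids. Their equation (4.6) takes worker characteristics from 1988, union status given these characteristics from 1979, and the wage structure from 1988 again. Their footnote 9 points out that the results depend on the order in which the factors are switched. It is natural to want more factors, more reference years, and an average over orders.

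In this paper we determine how much precision survives these extensions. We assume strict overlap: given all the covariates, each of the $J$ groups has probability at least $\eta$. An aggregate counterfactual, which takes all covariates from one group, can then be estimated with error $O((n\eta)^{-1/2})$ in any dimension. Hybrids behave very differently. With known covariate distributions, an unrestricted outcome model, and arbitrarily many factors, we find the following worst-case rates for fixed $J$ and small $\eta$.

| Source of each factor | Minimax error |
|---|---|
| Any one of the $J$ groups | $n^{-\Theta(\eta^{J-1})}$ |
| The equally weighted average of the $J$ groups | $n^{-\Theta(\eta^{1-1/J})}$ |
| One of two groups, with effects averaged over all orders | $n^{-\Theta(\sqrt\eta)}$ |

The first two lines are cases of one formula, which covers every closed set of admissible weights that uses all the groups. With three reference years, a fixed small error can require $\exp(c/\eta^2)$ observations, and with four it can require $\exp(c/\eta^3)$. Averaging the groups keeps the power of $1/\eta$ below one for every $J$.

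The closest statistical work keeps the number of factors fixed. Zhou (2022) gives efficient estimators of hybrid means in mediation analysis. Quintas-Martinez et al. (2024) prove asymptotic normality for hybrids of two groups and for their Shapley values, which are used by Shorrocks (2013), Budhathoki et al. (2021), and Bewley et al. (2026). For a different, coupling-based type of hybrid, the preprint [5, Proposition S4] gives a bound on the weights that is geometric in the number of switched coordinates. D'Amour et al. (2021) show that strict overlap bounds the divergence between the *observed* groups in any dimension. We find the order of the corresponding bound for hybrids. Khan and Tamer (2010) obtain slow rates when propensity scores approach zero, whereas ours are bounded away from zero.

Several of our tools are borrowed. Truncated weighting and its minimax analysis appear in Ionides (2008) and Ma et al. (2022), and Chatterjee and Diaconis (2018) relate relative entropy to sample size. The existence of some positive exponent is in the spirit of reverse Hölder inequalities for exponential martingales (Kazamaki, 1994). We use a potential function in the manner of Burkholder (1984) and the stopping argument of John and Nirenberg (1961). To our knowledge, the formula for $d$, the entropy inequality behind it, and the matching constructions are new.

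Section 2 sets up the problem and Section 3 states the main results. Section 4 treats the order of a decomposition, and Section 5 concludes. All proofs are in the Appendix.

## 2. Counterfactual Analysis with Many Factors

### 2.1. Observed and hybrid populations

We observe $n$ independent copies of $(G,X,Y)$. Here $G\in\{0,\dots,J-1\}$ is the group, with $J\ge2$, and $Y$ is a real outcome. The covariates $X=(X_1,\dots,X_K)$ consist of $K$ Euclidean blocks, called factors. Let $P$ be the pooled law of $X$ and $P_j$ its law in group $j$. Write
$$\pi_k(j)=\Pr(G=j\mid X_1,\dots,X_k).$$

**Condition O.** *For some $\eta\in(0,1/J]$, we have $\pi_K(j)\ge\eta$ almost surely for every $j$.*

By iterated expectations, the same bound holds for every $\pi_k$. Given probability vectors $w_1,\dots,w_K$ on the groups, the hybrid covariate distribution is
$$Q(dx)=\prod_{k=1}^K\ \sum_jw_k(j)\,P_j(dx_k\mid x_1,\dots,x_{k-1}).\tag{2.1}$$

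**Condition W.** *Each $w_k$ belongs to a closed set $\mathcal W$ of probability vectors, and $b_j:=\max_{w\in\mathcal W}w(j)>0$ for every $j$.*

By Bayes' rule, the density of $Q$ with respect to $P$ on the first $k$ factors is
$$H_k=\prod_{l=1}^k\ \sum_jw_l(j)\frac{\pi_l(j)}{\pi_{l-1}(j)},\qquad H:=H_K.\tag{2.2}$$
Each term of the product lies in $[\eta,1/\eta]$. One can read $H$ as the wealth of a rebalanced portfolio, as in Cover (1991), with propensity scores as prices.

### 2.2. Parameter of interest and estimator

Let $F_j(y|x)$ be the conditional distribution function of the outcome in group $j$. The counterfactual distribution is
$$F^Q(y)=\int F_0(y|x)\,Q(dx).$$
A *design* consists of $K$, the law of $(G,X)$, and the weights. As in Sections 3.1–3.5 of CFM, we treat the covariate distributions as known. The risk of interest is
$$\mathcal R_n(\eta,\mathcal W)=\sup_{\text{designs}}\ \inf_{\widehat F}\ \sup_{F_0,\dots,F_{J-1}}E\sup_y|\widehat F(y)-F^Q(y)|,$$
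where the designs satisfy Conditions O and W and the estimator may depend on the design. Our upper bounds use
$$\widehat F(y)=\min\Big\{1,\ \frac1n\sum_{i=1}^n\omega_i1\{Y_i\le y\}\Big\},\qquad \omega=\frac{1\{G=0\}}{\pi_K(0)}\min(H,n^{1/4}),\tag{2.3}$$
where $\omega_i$ is the value of $\omega$ at observation $i$.

### 2.3. The index of a weighting scheme

Put $S=\sum_jb_j$, $\nu_j=b_j/S$, and $\underline b=\min_jb_j$. Define
$$d=\frac{\sum_{i\ne j}b_ib_j}{\sum_jb_j}=S-\sum_jb_j\nu_j>0,\tag{2.4}$$
where the sum in the numerator runs over ordered pairs.

**Example 1. Free choice of reference group.** If $\mathcal W$ consists of the unit vectors, each factor comes from a single group. Then $d=J-1$.

**Example 2. Averaged reference group.** If $\mathcal W=\{w\}$, every factor uses the same average, in the spirit of Reimers (1983) and Cotton (1988). Then $d=1-\sum_jw(j)^2$.

**Example 3. Capped weights.** If $\mathcal W$ consists of all probability vectors with entries at most $\beta\in[1/J,1]$, then $d=(J-1)\beta$.

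## 3. Minimax Theory for Hybrid Counterfactuals

### 3.1. Basic principles

We begin with an informal account. A hybrid is hard to learn about if it repeatedly passes tests that every observed group often fails. Failures push some propensity scores down, and Condition O limits how far they can fall.

A test can be arranged so that a failure lowers the score of group $j$ by a factor $\gamma$ and has hybrid probability about $\gamma^{b_j}$. As long as two scores are well above the floor $\eta$, further tests can rebuild all the others. The process therefore has to stop only when every group but one, say $i$, has reached the floor. If the initial scores are proportional to $\eta^{\nu_j}$, this event has probability about $\eta^d$ for every $i$, because
$$\sum_{j\ne i}b_j(1+\nu_i-\nu_j)=d.\tag{3.1}$$
The hybrid can thus survive about $\eta^{-d}$ rounds of tests, while an observed individual survives only a bounded number on average. The identity (3.1) also drives the proof that no design does worse.

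### 3.2. Overlap between hybrid and observed populations

Our first result measures how far a hybrid can be from the data. Let $D(Q\|P)=E_Q\log H$ denote relative entropy. For comparison, each observed group satisfies $D(P_j\|P)\le\log(1/\eta)$. In this section, $c$, $C$, and $\eta_0$ are positive constants that depend only on $J$ and $\mathcal W$.

**Theorem 1** (Overlap of hybrids)**.**

*(a) Under Conditions O and W, for every $K$ and every measurable $g$ with values in $[0,1]$,*
$$D(Q\|P)\le C\eta^{-d},\qquad E_Q\,g(X)\le3\,\{E_P\,g(X)\}^{c\eta^d}.$$

*(b) For $\eta\le\eta_0$ and $\varepsilon\in(0,1/2]$, there are a design satisfying Conditions O and W and an event $A$ such that*
$$P(A)\le\varepsilon,\qquad Q(A)\ge\varepsilon^{C\eta^d}.$$
*The design has at most $C'\log(1/\varepsilon)$ factors, all binary, where $C'$ depends only on $\eta$, $J$, and $\mathcal W$. For a suitable $\varepsilon$, it has $D(Q\|P)\ge c\eta^{-d}$.*

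The theorem quantifies the effect of specification error on any regression-based counterfactual. Suppose a working model for $F_0(y|\cdot)$ has mean absolute error at most $\varepsilon$ under $P$. Its counterfactual error at $y$ is then at most $3\varepsilon^{c\eta^d}$. The error can be of order $\varepsilon^{C\eta^d}$ even if the model is exact outside an event of probability $\varepsilon$.

### 3.3. Estimation and confidence bands

Our lower bounds compare two outcome models on $[0,1]$, given an event $A$:

- Under $\mathsf M_0$, the outcome is uniform and independent of $(G,X)$.
- Under $\mathsf M_1$, it has density $3/2-y$ when $G=0$ and $X\in A$, and is uniform otherwise.

The conditional densities are continuous and lie in $[1/2,3/2]$, so Condition C of CFM holds. With regressors $(1,1\{X\in A\})$, linear quantile regression and distribution regression are both correctly specified in each group.

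**Theorem 2** (Minimax rate)**.** *For $\eta\le\eta_0$ and $n\ge2$,*
$$\tfrac1{32}\,n^{-C\eta^d}\ \le\ \mathcal R_n(\eta,\mathcal W)\ \le\ 6\,n^{-c\eta^d}.$$
*The estimator (2.3) satisfies the upper bound for every $\eta\le1/J$. The lower bound holds in a design with at most $C'\log n$ binary factors, even if the outcome model is known to be $\mathsf M_0$ or $\mathsf M_1$.*

Thus, for any fixed target error below $1/32$, the logarithm of the required sample size has exact order $\eta^{-d}$ as $\eta\to0$.

**Corollary 1** (Quantiles and bands)**.** *In the design of the lower bound in Theorem 2, every estimator of the counterfactual median has mean absolute error at least $n^{-C\eta^d}/32$ under $\mathsf M_0$ or $\mathsf M_1$. Every band that covers $F^Q$ with probability at least $0.9$ under both models has width at least $n^{-C\eta^d}/8$ at $y=1/2$, with probability at least $1/2$ under $\mathsf M_0$.*

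### 3.4. Scope of the results

The results restrict uniformity over designs, and they are consistent with the fixed-design limit theory of CFM. Since $H\le\eta^{-K}$, untruncated weighting has error at most $4\eta^{-(K+1)/2}n^{-1/2}$, by the argument of Lemma 3 below. For fixed $\eta$, a polynomial loss therefore requires a number of factors of order at least $\log n$.

The dummy regressor in the lower bound is rare. A model that excludes it can deliver narrow bands by extrapolation. Theorem 2 shows that overlap among the observed groups cannot replace such an assumption.

The lower bounds remain valid when the covariate distributions are unknown. The upper bound on the risk uses knowledge of them.

## 4. The Order of a Decomposition and the Shapley Average

Let $J=2$, and regard the outcome as factor $K+1$. A sequential decomposition switches the factors from group 0 to group 1 one at a time. The effect of a factor is the change in the marginal outcome distribution when that factor is switched.

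If the order is $1,\dots,K+1$ or its reverse, (2.2) telescopes to at most two ratios. Then $H\le\eta^{-2}$, and each effect is root-$n$ estimable uniformly in $K$. In a general order, any hybrid of Example 1 can be in place when the outcome factor is switched, and the worst-case exponent has order $\eta$.

The Shapley effect $\phi_k(y)$ averages the effect of factor $k$ over all $(K+1)!$ orders. Define
$$\mathcal S_n(\eta)=\sup\ \inf_{\widehat\phi}\ \sup_{F_0,F_1}E\sup_y|\widehat\phi(y)-\phi_k(y)|,$$
where the first supremum is over $K$, over $k\le K+1$, and over known laws of $(G,X)$ that satisfy Condition O.

**Theorem 3** (Shapley effects)**.** *There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1/2)$ and $\alpha>2\sqrt{\eta(1-\eta)}$, there is $c_{\eta,\alpha}>0$ such that, for all $n\ge2$,*
$$c_{\eta,\alpha}\,n^{-\alpha}\ \le\ \mathcal S_n(\eta)\ \le\ 12\,n^{-c\sqrt\eta}.$$
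*The lower bound holds for $\phi_{K+1}$, with the models $\mathsf M_0,\mathsf M_1$ and $O_{\eta,\alpha}(\log n)$ binary factors.*

Averaging over orders therefore raises the worst-case exponent from order $\eta$ to order $\sqrt\eta$, and no further. Uniform root-$n$ estimation fails whenever $\eta<(2-\sqrt3)/4$. In a wage decomposition, $\phi_{K+1}$ is the price effect. Its worst-case error is at least of order $n^{-0.44}$ when propensity scores lie in $[0.05,0.95]$, and at least of order $n^{-0.2}$ when they lie in $[0.01,0.99]$.

## 5. Conclusion

Strict overlap among $J$ observed groups bounds the relative entropy of a hybrid by a multiple of $\eta^{-d}$, and this order is attained as $\eta\to0$. With known covariate distributions and arbitrarily many factors, the minimax exponent accordingly has order $\eta^d$. We have not determined the leading constants, and those in the general construction are far from optimized.

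## Appendix A. Upper Bounds

Let $\mathcal F_k$ be the $\sigma$-field generated by $X_1,\dots,X_k$.

**Lemma 1** (Entropy inequality)**.** *Assume Condition O. Let $b\in(0,1]^J$ satisfy $w_k(j)\le b_j$ for all $k$ and $j$, and define $S,\nu,\underline b,d$ from $b$ as in Section 2.3. Then*
$$D(Q\|P)\le\frac{8J^S}{\underline b}\,\eta^{-d}+\log(1/\eta).$$

**Proof.** *Step 1 (A bounded potential).* Let $\widetilde P$ be the mixture of the $P_j$ with weights proportional to $\pi_0(j)\eta^{-\nu_j}$. Then $d\widetilde P/dP\le1/\eta$, so
$$D(Q\|P)\le D(Q\|\widetilde P)+\log(1/\eta).$$
The posterior probabilities $a_k(j)$ in this mixture are proportional to $\pi_k(j)\eta^{-\nu_j}$. Define
$$\varphi_k=\prod_ja_k(j)^{-b_j}\ge1.$$
If $i$ maximizes $a_k(\cdot)$, then $a_k(i)\ge1/J$ and $a_k(i)/a_k(j)\le\eta^{-(1+\nu_i-\nu_j)}$ for $j\ne i$. By (3.1),
$$\varphi_k\le J^S\eta^{-d}.\tag{A.1}$$

*Step 2 (One factor).* In Steps 2 and 3, expectations are conditional on $\mathcal F_{k-1}$, and $\widetilde E$ refers to $\widetilde P$. Put
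$$r_j=\frac{a_k(j)}{a_{k-1}(j)},\qquad h=\sum_jw_k(j)r_j,\qquad\Gamma=\frac{\varphi_k}{\varphi_{k-1}}=\prod_jr_j^{-b_j},\qquad Z=h\Gamma.$$
Then $\widetilde Er_j=1$, and $h$ is the conditional density of $X_k$ under $Q$ relative to $\widetilde P$. Concavity of the logarithm gives
$$\widetilde E\log Z\ \ge\ \sum_j(w_k(j)-b_j)\,\widetilde E\log r_j\ \ge\ 0,$$
since both terms in each product are nonpositive. Hence
$$\Delta:=E_Q\Gamma-1=\widetilde EZ-1\ \ge\ \widetilde E(Z-1-\log Z)\ \ge\ \widetilde E(\sqrt Z-1)^2\ \ge\ 0.$$
Moreover,
$$\widetilde E(\sqrt Z-\sqrt h)^2=E_Q(\sqrt\Gamma-1)^2=\Delta-2(E_Q\sqrt\Gamma-1).$$
Combining the last two displays,
$$\widetilde E(\sqrt h-1)^2\le4\{\Delta-(E_Q\sqrt\Gamma-1)\}.\tag{A.2}$$

*Step 3 (From Hellinger distance to entropy).* We use the standard comparison
$$h\log h-h+1\le(2+\log_+h)(\sqrt h-1)^2;$$
compare Birgé and Massart (1998). To verify it, set $s=\sqrt h$. For $s\le1$, the right side minus the left is $3s^2-4s+1-2s^2\log s$, which decreases to zero at $s=1$. For $s\ge1$, the difference is $3s^2-4s+1-(4s-2)\log s$, which is convex with value and derivative zero at $s=1$.

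Since $h\le1/\min_ja_{k-1}(j)\le\varphi_{k-1}^{1/\underline b}$, we have $2+\log_+h\le2\sqrt{\varphi_{k-1}}/\underline b$. Using (A.2), $\Delta\ge0$, and $\sqrt{\varphi_{k-1}}\le\varphi_{k-1}$, we obtain
$$E_Q\log h=\widetilde E(h\log h-h+1)\le\frac8{\underline b}\,E_Q\big[(\varphi_k-\sqrt{\varphi_k})-(\varphi_{k-1}-\sqrt{\varphi_{k-1}})\big].$$
Take unconditional expectations under $Q$ and sum over $k$. The left side becomes $D(Q\|\widetilde P)$. The right side telescopes, and it is at most $8J^S\eta^{-d}/\underline b$ by (A.1) and $\varphi_0\ge1$. $\square$

**Lemma 2** (Tail of the density)**.** *Assume Condition O. Suppose that $B\ge\max\{1,\log(1/\eta)\}$ and that $E_Q[\log(H/H_k)\mid\mathcal F_k]\le B$ for every $k\ge0$. Then $Q(H>\tau)\le2\tau^{-1/(8B)}$ for $\tau\ge1$.*

**Proof.** Data processing gives, for every event $A$,
$$Q(A)\log\{1/P(A)\}\le D(Q\|P)+\log2.\tag{A.3}$$
Set $T_0=0$, and let $T_{m+1}$ be the first $k>T_m$ with $H_k\ge e^{4B}H_{T_m}$, or infinity if there is none. The process $H_k$ is a $P$-martingale, so on $\{T_m<\infty\}$ the maximal inequality gives $P(T_{m+1}<\infty\mid\mathcal F_{T_m})\le e^{-4B}$. Applying (A.3) conditionally,
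$$Q(T_{m+1}<\infty\mid\mathcal F_{T_m})\le\frac{B+\log2}{4B}\le\frac12.$$
One factor multiplies $H_k$ by at most $e^B$. Hence $H\ge e^{5Bm}$ implies $T_m<\infty$, which has $Q$-probability at most $2^{-m}$. Take $m=\lfloor\log\tau/(5B)\rfloor$ and use $(\log2)/5>1/8$. $\square$

**Lemma 3** (Truncated weighting)**.** *Under the assumptions of Lemma 2, the estimator (2.3) satisfies $E\sup_y|\widehat F(y)-F^Q(y)|\le6n^{-1/(32B)}$.*

**Proof.** If $n<e^{2B}$, the bound exceeds one and there is nothing to prove. Otherwise $1/\eta\le\sqrt n$. Clipping at one cannot increase the error, so consider the unclipped average, and put $\tau=n^{1/4}$.

The bias is at most $Q(H>\tau)\le2n^{-1/(32B)}$, uniformly in $y$. For the centered average, symmetrize, order the observations by $Y_i$, and apply Doob's inequality to the partial sums of the randomly signed weights. This bounds the expected supremum by
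$$4\sqrt{E\omega^2/n}\le4\sqrt{\tau/(n\eta)}\le4n^{-1/8}.$$
Adding the two bounds proves the claim. $\square$

## Appendix B. Construction of Unfavorable Designs

### B.1. Trials

A *trial* is a block of binary covariates that is either passed or failed. The next lemma shows that revealing the result slowly turns the arithmetic averages in (2.1) into a geometric average.

**Lemma 4** (Slow trials)**.** *Let $f\in(0,1)^J$ and $\zeta>0$. For every large enough $m$, there is a trial with $m$ binary covariates such that:*

*(i) in group $j$, it fails with probability $f_j$, and each of its $m$ passing outcomes has probability $(1-f_j)/m$;*

*(ii) for every probability vector $w$, the hybrid that uses $w$ for all $m$ covariates fails with probability at most $(1+\zeta)\prod_jf_j^{w(j)}$.*

**Proof.** Let failure be the string of zeros, let the passing outcomes be the strings with a single one, and assign probabilities as in (i). Put $s_j(x)=1-(1-f_j)x$. In group $j$, the probability of a zero after $l-1$ zeros is
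$$s_j(l/m)/s_j((l-1)/m)=:\exp(-\lambda_{jl}).$$
We have $\sum_l\lambda_{jl}=-\log f_j$, and $\max_{j,l}\lambda_{jl}\to0$ as $m\to\infty$. The logarithm of the hybrid failure probability is
$$\sum_l\log\sum_jw(j)e^{-\lambda_{jl}}\le\sum_jw(j)\log f_j+\tfrac12\max_j\sum_l\lambda_{jl}^2.$$
The last term tends to zero and does not depend on $w$. $\square$

By (i), a trial multiplies the posterior probability of group $j$ by $f_j$ on failure and by $1-f_j$ on passing, up to normalization.

### B.2. Rounds

Constants denoted by $C$ depend only on $J$ and $b$, and may change from line to line. Put $\sigma=\underline b(1-\max_j\nu_j)>0$, and let $N$ be the smallest integer with $N\sigma>d$. Define
$$\delta=J8^N\eta,\qquad u^0_l=\delta^{\nu_l},\qquad\rho=\min_lu^0_l,\qquad\gamma=\delta/\rho.$$
Take $\eta_0$ small enough that $\delta<1$ and $\gamma\le1/2$. Then $\delta<\rho<1$ and $\gamma^{\underline b}=\delta^\sigma$.

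Let the group probabilities be proportional to $u^0$. The *state* $u$ is the vector of posterior probabilities given the trials so far, up to scale. In state $u$, let $i$ and $j$ index the largest and second largest coordinates, with ties broken by index. Set
$$z=\frac{u_j}{u_i},\qquad v_l=\frac{u_l/u_l^0}{\max_k(u_k/u_k^0)},\qquad\Phi(u)=\prod_lv_l^{-b_l}.$$
A *round* starts at $u^0$, where $z\ge\rho$ and $\Phi=1$. It consists of steps of two kinds. Each trial has a designated group, called its *sponsor*.

**Regular step, used when $z\ge\rho$.** Put $\mu_l=\min(2,1/v_l)\in[1,2]$. Run a trial sponsored by $i$, with passing probabilities $p_l$. If it is passed, run a trial sponsored by $j$, with passing probabilities $p'_l$. These probabilities are determined by
$$p_i=p'_j=1-\gamma,\qquad p_l=\tfrac12\ \ (l\ne i,j),\qquad p_lp'_l=\mu_l/8\ \ (\text{all }l).$$
Apart from $p_i$ and $p'_j$, they all lie in $[1/8,1/2]$.

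The step is passed if both trials are passed, and each $v_l$ then becomes $\min(1,2v_l)$. If a trial fails, the step multiplies that trial's sponsor coordinate by a number in $[\gamma/8,1]$, and every other coordinate by a number in $[1/4,1]$.

**Rescue step, used when $\delta<z<\rho$.** Run one trial sponsored by $j$, with failure probabilities
$$f_l=\frac{\rho-z}{\rho-\delta}\ \ (l\ne j),\qquad f_j=\frac\delta z\cdot\frac{\rho-z}{\rho-\delta}.$$
Up to scale, only $u_j$ changes. It becomes $\rho u_i$ on passing and $\delta u_i$ on failure.

The round is *won* when a passed regular step leads to $v=(1,\dots,1)$, that is, to the state $u^0$. It is *lost* when $z\le\delta$, or when $N$ regular steps have failed.

**Lemma 5** (Properties of a round)**.** *A round has at most $L=C\log(1/\delta)$ steps, and all posterior probabilities are at least $\eta$ after every step. In every group, the round is lost with probability at least $(3/4)^N$. Under any law for which a trial with sponsor $s$ fails with conditional probability at most $2f_s^{b_s}$, the round is lost with probability at most $C\delta^d$.*

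**Proof.** *Step 1 (Passed steps).* Consider a passed regular step from $u$ to $u'$. For all $l$ and $k$,
$$u'_l/u'_k\ge\min(u_l/u_k,\rho).\tag{B.1}$$
Indeed, either $\mu_l=2\ge\mu_k$, or $v'_l=1$ and $u'_l/u'_k\ge u^0_l/u^0_k\ge\rho$. Taking $l=i$ and $l=j$ shows that the new state has $z\ge\rho$. Unless the round is won, some $v_l$ doubles and none decreases, so $\Phi(u')\le2^{-\underline b}\Phi(u)$.

A passed rescue step leads to $z=\rho$. It raises $u_j/u_j^0$ to $\rho u_i/u_j^0\le u_i/u_i^0$. The maximum in the definition of $v$ is therefore unchanged, and $\Phi$ does not increase.

In particular, states with $z<\rho$ occur only immediately after failures.

*Step 2 (Overlap).* Consider $\min\{\delta,\min_lu_l/\max_lu_l\}$, which initially equals $\delta$. Rescue steps do not decrease it, and by (B.1) neither do passed regular steps.

In a failed regular step, no coordinate increases. The sponsor's coordinate remains at least $\rho u_i\gamma/8=\delta u_i/8$, and the others fall by a factor of at most four. The quantity thus falls by a factor of at most eight. It stays at least $8^{-N}\delta$, so every posterior probability is at least $8^{-N}\delta/J=\eta$.

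*Step 3 (Length).* Each failed rescue step lowers a further coordinate to $\delta u_i$ and leaves the others fixed. At most $J-1$ of them can follow a failed regular step, so a round contains at most $NJ$ failures.

By Step 2, $v_l\ge8^{-N}\delta\rho\ge8^{-N}\delta^2$. A run of passed steps contains at most one rescue step, and each regular step in it doubles $\min_lv_l$ until the round is won. Such a run has length at most $C\log(1/\delta)$, which gives the bound $L$.

*Step 4 (Observed groups).* In every group, a regular step fails with conditional probability at least $3/4$. With probability at least $(3/4)^N$, the round ends without any passed regular step, and it is then lost.

*Step 5 (Loss through $N$ failures).* Now take a law as in the last claim of the lemma. A regular step fails with conditional probability at most $4\gamma^{\underline b}=4\delta^\sigma$. The probability of $N$ such failures is at most $(4L\delta^\sigma)^N\le C\delta^d$, since $N\sigma>d$.

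*Step 6 (Loss through $z\le\delta$).* Multiplying the coordinates by numbers $\theta_l\le1$ multiplies $\Phi$ by at most $\prod_l\theta_l^{-b_l}$. In a regular step, failure of the trial sponsored by $s$ has probability at most $2\gamma^{b_s}$ and multiplies $\Phi$ by at most $8^S\gamma^{-b_s}$. In a rescue step, failure has probability at most $2(\delta/z)^{b_j}$ and multiplies $\Phi$ by at most $(z/\delta)^{b_j}$. Thus every step from $u$ to $u'$ satisfies
$$E[\Phi(u')1\{\text{step fails}\}\mid\text{past}]\le C\Phi(u).\tag{B.2}$$

Let $\Phi_r$ be the value of $\Phi$ just after the $r$th failure, or zero if there is no $r$th failure, and let $\Phi_0=1$. By Step 1, the values of $\Phi$ from which steps are taken after the $r$th failure, up to and including the next one, sum to at most
$$\Big(1+\sum_{t\ge0}2^{-t\underline b}\Big)\Phi_r.$$
Summing (B.2) over these steps gives $E\Phi_{r+1}\le CE\Phi_r$. Since there are at most $NJ$ failures, $\sum_rE\Phi_r\le C$.

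Finally, if $z\le\delta$, then (3.1) gives
$$\Phi(u)\ge\prod_{l\ne i}(v_i/v_l)^{b_l}\ge\prod_{l\ne i}\delta^{-b_l(1+\nu_i-\nu_l)}=\delta^{-d}.$$
Such a state occurs only just after a failure. By Markov's inequality, it is reached with probability at most $C\delta^d$. $\square$

## Appendix C. Proofs of the Main Results

### C.1. Proof of Theorem 1

(a) Conditionally on $\mathcal F_k$, the remaining factors form a design that satisfies Conditions O and W. Lemma 1 therefore verifies the assumptions of Lemma 2 with
$$B=8J^S\eta^{-d}/\underline b+\log(1/\eta)\le C\eta^{-d}.\tag{C.1}$$
This includes the entropy bound. If $E_Pg=\varepsilon>0$, then $E_Qg\le\tau\varepsilon+2\tau^{-1/(8B)}$ for $\tau\ge1$. The choice $\tau=\varepsilon^{-1/2}$ gives $E_Qg\le3\varepsilon^{1/(16B)}$. The case $\varepsilon=0$ follows from absolute continuity.

(b) Play $M=\lceil(4/3)^N\log(1/\varepsilon)\rceil$ rounds, stopping at the first loss. Only finitely many different trials occur in a round, and all rounds follow the same rules. Hence a single $m$, independent of $M$, works for all of them in Lemma 4 with $\zeta=1$.

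For each group $s$, choose $w^{(s)}\in\mathcal W$ with $w^{(s)}(s)=b_s$. Reserve $J$ consecutive blocks of $m$ binary covariates for each of the at most $2LM$ trials, and give block $s$ the weights $w^{(s)}$. Run each trial in the block of its sponsor, which is determined by earlier results. Set all unused covariates to zero in every group.

The weights are then nonrandom, and $K=2LMJm\le C'\log(1/\varepsilon)$. Under $Q$, a trial with sponsor $s$ fails with conditional probability at most $2f_s^{b_s}$. Let $A$ be the event that all $M$ rounds are won. By Lemma 5, Condition O holds and, after reducing $\eta_0$ if necessary,
$$P(A)\le\{1-(3/4)^N\}^M\le\varepsilon,\qquad Q(A)\ge(1-C\delta^d)^M\ge\varepsilon^{C\eta^d}.$$
Taking $\varepsilon=\exp(-\eta^{-d})$ in (A.3) gives $D(Q\|P)\ge e^{-C}\eta^{-d}-\log2$. This is at least $c\eta^{-d}$ for small $\eta_0$. $\square$

### C.2. Proof of Theorem 2 and Corollary 1

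The upper bound follows from Lemma 3 and (C.1).

For the lower bounds, apply Theorem 1(b) with $\varepsilon=1/(4n)\ge n^{-3}$. After enlarging $C$, we have $Q(A)\ge n^{-C\eta^d}$. The models $\mathsf M_0$ and $\mathsf M_1$ agree outside $A$, so the total variation distance between the laws of the sample is at most $nP(A)\le1/4$. If a real parameter takes values $\theta_0$ and $\theta_1$ in the two models, every estimator therefore satisfies
$$\max_{r=0,1}E_{\mathsf M_r}|\widehat\theta-\theta_r|\ge\tfrac38|\theta_1-\theta_0|.\tag{C.2}$$
The two counterfactual distribution functions on $[0,1]$ are $y$ and $y+Q(A)y(1-y)/2$. They differ by $Q(A)/8$ at $y=1/2$. Their densities are at most $3/2$, so their medians differ by at least $Q(A)/12$. Both risk bounds follow from (C.2).

Under $\mathsf M_0$, a band with the stated coverage contains both distribution functions with probability at least $1-0.1-0.1-1/4>1/2$. Its width at $1/2$ is then at least $Q(A)/8$. $\square$

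### C.3. Proof of Theorem 3

We use the integral representation of Owen (1972). Generate a random order by giving the factors independent uniform arrival times. If factor $k$ arrives at time $t$, each other factor precedes it independently with probability $t$. The outcome distribution is linear in the conditional law of each factor, so
$$\phi_k=\int_0^1(F^{t,k,1}-F^{t,k,0})\,dt.\tag{C.3}$$
Here $F^{t,k,j}$ is the outcome distribution when factor $k$ comes from group $j$ and every other factor has weights $(1-t,t)$. Let $Q^t$ be the hybrid with weights $(1-t,t)$ on all the covariates.

*Upper bound.* For $t\in[1/5,4/5]$, apply Lemma 1 with $b=(1-t,t)$, for which $d=2t(1-t)\le1/2$. For the remaining $t$, use $b=(1,1/5)$ or $b=(1/5,1)$, for which $d=1/3$. Hence $D(Q^t\|P)\le C\eta^{-1/2}$, with an absolute constant $C$.

Now change the weights of one factor. By the chain rule, the relative entropy is at most
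$$B=2C\eta^{-1/2}+\log(1/\eta),$$
since the preceding bound applies separately to the factors before and after it. The same bound holds conditionally on any initial set of factors. Each $F^{t,k,j}$ is a convex combination of two counterfactual distributions with such a covariate law, one for each outcome group. By Lemma 3, it can be estimated with risk at most $6n^{-1/(32B)}$. Substituting these estimators into (C.3) gives the upper bound.

*Lower bound.* Take $a\in(\eta,1/2)$ and put $s=(1-2a)/(1-a-\eta)\in(0,1)$. Start with group probabilities $a$ and $1-a$. Run a trial with failure probability $s\eta/a$ in the group of probability $a$, and $s(1-\eta)/(1-a)$ in the other group. The pooled failure probability is $s$.

The posterior becomes $(\eta,1-\eta)$ on failure. It becomes $(1-a,a)$ on passing, because $a=s\eta+(1-s)(1-a)$. After a pass, repeat with the roles of the groups exchanged. Stop at the first failure or after $M$ passes, and set any remaining covariates to zero. Condition O holds.

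The geometric mean of the two failure probabilities is
$$s\sqrt{\frac{\eta(1-\eta)}{a(1-a)}}.$$
As $a\uparrow1/2$, we have $s\to0$, and this quantity is asymptotic to $2s\sqrt{\eta(1-\eta)}$. By contrast, $1-(1-s)^\alpha$ is asymptotic to $\alpha s$. Fix $a$ so that the geometric mean is strictly less than $1-(1-s)^\alpha$. By Lemma 4 and continuity, we can then fix $m$ and an open interval $I$ around $1/2$ such that each trial is passed under $Q^t$ with conditional probability at least $(1-s)^\alpha$, for all $t\in I$.

Let $M$ be the smallest integer with $(1-s)^M\le1/(4n)$, and let $A$ be the event of $M$ passes. Then $K=mM=O_{\eta,\alpha}(\log n)$, $P(A)\le1/(4n)$, and
$$\int_0^1Q^t(A)\,dt\ge|I|(1-s)^{\alpha M}\ge|I|\Big(\frac{1-s}{4n}\Big)^\alpha.$$
By (C.3), the values of $\phi_{K+1}(1/2)$ under $\mathsf M_0$ and $\mathsf M_1$ differ by $\frac18\int_0^1Q^t(A)\,dt$. Inequality (C.2) completes the proof. $\square$
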